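# Sample Complexity of the Multi-level Lasso and Deeper Product Models under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed when multi-task regression coefficients are written as products of shared and task-specific factors and the resulting non-convex objective is minimized globally. Consider $K$ tasks with independent standard Gaussian designs on $p$ features. Each task uses about $s\ge\log(pK)$ features, each of the $S\le p/2$ relevant features is used by about $r$ tasks, and the nonzero coefficients have comparable magnitudes. We prove that, up to constant factors,
$$s^{1/3}S^{2/3}+s\,r^{-2/3}\log(ep/s)$$
samples per task are necessary and sufficient for the Multi-level Lasso. Deeper products obey the same law, with $2/3$ replaced by an explicit function of the depths. For noiseless data with independent random coefficients, sample size proportional to $p$ and many tasks, we also find the exact phase transition of the global minimizer. The product beats both the Lasso and the multi-task Lasso at intermediate overlap, but can lose polynomially to the Lasso at low overlap. In that range, the noiseless alternating algorithm can return the true coefficients while every global minimizer is essentially no better than zero.

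## 1. Introduction

We study sparse multi-task regression when the supports of the tasks overlap only in part. Separate Lassos ignore the overlap. The multi-task Lasso (see Obozinski et al., 2011) selects a feature for every task or for none. Two well-known compromises split each coefficient into a shared and a task-specific part. The dirty model (Jalali et al., 2010) adds the parts, and the Multi-level Lasso (Lozano & Świrszcz, 2012) multiplies them.

The product has a single effective tuning parameter, and it performed well in its authors' simulations from no sharing to full sharing. Its theory, however, was developed for a fixed number of features and tasks. This leaves open how many samples the product saves at a given overlap, and whether it can do harm.

We answer both questions for standard Gaussian designs. For balanced supports, comparable coefficients and the size conditions in the abstract, Theorem 1 gives matching upper and lower bounds on the sample complexity. It covers products with any number of shared factors and at least two task-specific factors under weight decay. All of them pay a power of $S/s$, the ratio between the union of the supports and a single support. The cause is that the penalty prefers a few irrelevant features shared by all tasks to many relevant features shared by few.

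Theorem 2 gives the exact noiseless threshold when the coefficients are independent, $n/p$ converges and the number of tasks grows. The non-convexity involves only $p$ of the $pK$ degrees of freedom, and we show that averaging over tasks makes Gordon's comparison bound tight. Theorem 3 evaluates the threshold for unit coefficients and small overlap: it is asymptotic to $c_*s^{1/3}S^{2/3}$, where $c_*\approx0.668$.

The Multi-level Lasso penalty is a group bridge penalty (Huang et al., 2009; Zhou & Zhu, 2010). Hu et al. (2017) bound the error of such estimators under a restricted eigenvalue condition on whole groups, which does not use sparsity within groups. Convex methods for related two-level models have rates that are only logarithmic in the group size (Cai et al., 2022; Li & Li, 2026). For one task, Chartrand & Staneva (2008) bound the sample size for $\ell_q$ minimization. Wang et al. (2011) show that $\ell_q$ minimization can lose a constant factor to $\ell_1$ minimization; the loss found here is polynomial.

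Exact thresholds are known for convex penalties (Amelunxen et al., 2014). For global $\ell_q$ minimization with $0<q<1$, Zheng et al. (2017) rely on the replica method. The rigorous non-convex theory of Vilucchio et al. (2025) requires a separable, weakly convex penalty and a stability condition. Our penalty is neither separable nor weakly convex, and Theorem 2 needs no stability condition.

## 2. Problem Formulation: Product Models

We observe
$$Y^{(k)}=X^{(k)}\bar\beta^{(k)}+\epsilon^{(k)},\qquad k=1,\dots,K,$$
where the matrices $X^{(k)}\in\mathbb R^{n\times p}$ are independent with i.i.d. $N(0,1)$ entries. A matrix $\beta\in\mathbb R^{p\times K}$ has columns $\beta^{(k)}$ and rows $\beta_i$. Row $i$ is *active* if $\bar\beta_i\ne0$ and *null* otherwise, and $S$ is the number of active rows. Unmarked norms are Euclidean, or $L^2$ for random variables. We write $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$.

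### 2.1. The Objective

For $0<q<b\le1$, let $\hat\beta$ denote any global minimizer of
$$\frac1{2n}\sum_{k}\|Y^{(k)}-X^{(k)}\beta^{(k)}\|^2+\lambda T(\beta),\qquad T(\beta)=\sum_{i=1}^p\|\beta_i\|_b^q. \tag{1}$$
When $\lambda=0$, we minimize $T$ over the minimizers of the squared loss.

The Multi-level Lasso sets $\beta_i^{(k)}=\theta_i\gamma_i^{(k)}$ with $\theta\ge0$ and penalizes $\|\theta\|_1$ and $\|\gamma\|_1$. It is equivalent to (1) with $b=1$ and $q=1/2$ (Lozano & Świrszcz, 2012, Proposition 1). Our bounds depend on the exponent
$$a=\frac{1-q/b}{1-q/2}\in(0,1),$$
which equals $2/3$ for the Multi-level Lasso.

### 2.2. The Alternating Algorithm

The algorithm of Lozano & Świrszcz starts from $\theta\equiv1$ and updates $\gamma$ and $\theta$ in turn. In its noiseless form, each update minimizes the $\ell_1$ norm of one factor subject to fitting the data exactly.

**Proposition 1.** *Suppose there is no noise and each $\bar\beta^{(k)}$ is the unique solution of $X^{(k)}x=Y^{(k)}$ with least $\ell_1$ norm. Then every round of the noiseless algorithm returns $\bar\beta$. If the active rows also have equal $\ell_1$ norms, then $\bar\beta$ is a strict local minimizer of $\sum_i\|\beta_i\|_1^{1/2}$ among exact fits.*

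*Proof.* The first update gives $\gamma=\bar\beta$. Uniqueness implies that the columns of $X^{(k)}$ on the support of $\bar\beta^{(k)}$ are linearly independent. The next update therefore sets $\theta_i=1$ on active rows and $\theta_i=0$ elsewhere, and nothing changes afterwards.

A linear program grows linearly away from a unique solution, so exact fits satisfy $\|\beta\|_1-\|\bar\beta\|_1\ge c\|\beta-\bar\beta\|_F$ for some $c>0$. Let $m$ be the common row norm. The second claim follows from $\sqrt{m+d}-\sqrt m=d/(2\sqrt m)+O(d^2)$ on active rows, and $\sqrt d\ge d/(2\sqrt m)$ for small $d$ on null rows. ∎

If each task has at most $s\ge\log K$ nonzero coefficients and $n\ge Cs\log(ep/s)$, the uniqueness hypothesis holds with probability at least $1-e^{-s}$ (Chandrasekaran et al., 2012, with a union bound).

### 2.3. A Scalar Problem and the Orthonormal Design Case

Let $b=1$. Fix finitely many row types $j$, with proportions $\rho_j>0$ and finitely supported laws $\nu_j$, not all concentrated at zero. Let $J$ have law $(\rho_j)$, and let $B$ have law $\nu_J$ given $J$. Let $U\sim\mathrm{Unif}[0,1]$ and $Z\sim N(0,1)$ be independent of each other and of $(J,B)$.

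For a square-integrable function $D$ of $(J,U,B,Z)$, put
$$\mathcal T(D)=\mathbb E\Big[\big(\mathbb E[\,|B+D|\mid J,U]\big)^q\Big],$$
and define
$$\delta_*=\sup\Big\{\frac{(\mathbb E ZD)^2}{\mathbb E D^2}:\ \mathbb EZD>0,\ \ \mathcal T(D)\le\mathcal T(0)\Big\}. \tag{2}$$
The pair $(J,U)$ represents a feature. The label $U$ allows statistically identical features to be treated differently.

The ratio in (2) equals $\sup_{\tau>0}\{1-\mathbb E(D/\tau-Z)^2\}$. Given $(J,U)$, the projection of $B+\tau Z$ onto an $L^1$ ball is a soft thresholding. Hence $\delta_*$ is also the supremum of
$$1-\mathbb E\min(|B/\tau+Z|,t)^2$$
over $\tau>0$ and thresholds $t=t(J,U)\in[0,\infty]$ for which $B+D=\operatorname{soft}(B+\tau Z,\tau t)$ satisfies $\mathcal T(D)\le\mathcal T(0)$. This is the type of shrinkage that the Multi-level Lasso performs under an orthonormal design, with one soft threshold per feature.

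### 2.4. Extension to Deeper Products

Write each $\beta_i^{(k)}$ as a product of $L_1\ge1$ shared factors and $L_2\ge2$ task-specific factors, and penalize the sum of the squares of all factors. This is a diagonal multi-task network with weight decay. Put $L=L_1+L_2$. By the AM–GM inequality, the least penalty that represents $\beta$ is $L\,T(\beta)$, where
$$q=\frac2L,\qquad b=\frac2{L_2},\qquad\text{so that}\qquad a=\frac{L_1}{L-1}.$$
Such equivalences are known (Wang et al., 2016; Kolb et al., 2023). The Multi-level Lasso is the case $L_1=L_2=2$.

## 3. Theoretical Guarantees

Fix $A\ge1$. For positive integers $s$ and $r$, call $\bar\beta$ *$(s,r)$-regular* if:

- its nonzero entries have magnitudes in $[1,A]$;
- each column has between $s/A$ and $s$ nonzero entries;
- each active row has between $r$ and $Ar$ nonzero entries.

Counting entries gives $Ks/(A^2r)\le S\le Ks/r$. Define
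$$n_*=s\,r^{-a}\big(K^a+\log(ep/s)\big)\ \asymp\ s^{1-a}S^a+s\,r^{-a}\log(ep/s).$$

**Theorem 1.** *Let $0<q<b\le1$, and let $\bar\beta$ be a fixed $(s,r)$-regular matrix with $\log(pK)\le s\le p$ and $S\le p/2$.*

*(a) There is $C=C(q,b,A)$ such that, if $n\ge Cn_*$, the following holds with probability at least $1-3e^{-s}$. Whenever $\max_k\|\epsilon^{(k)}\|\le\sigma\sqrt n$ and $\lambda=\sigma r^{1-q/b}/\sqrt s$,*
$$\frac1K\sum_k\min\big(\|\hat\beta^{(k)}-\bar\beta^{(k)}\|,\sqrt s\big)\le C\sigma .$$
*In particular, $\hat\beta=\bar\beta$ when $\sigma=0$.*

*(b) Let the noise be independent of the designs, with i.i.d. $N(0,\sigma^2)$ entries and $0\le\sigma^2\le s$. For every $\eta>0$ there is $c=c(q,b,A,\eta)>0$ such that, if $n\le cn_*$, then with probability at least $1-\eta$,*
$$\|\hat\beta-\bar\beta\|_F^2\ge(1-\eta)\|\bar\beta\|_F^2$$
*for all $\lambda\ge0$ and all global minimizers simultaneously.*

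Part (b) covers every data-driven choice of $\lambda$. Its proof does not use independence between tasks, so it also holds for multiple-output regression with a common design.

**Theorem 2.** *Let $b=1$, $0<q<1$ and $\lambda=0$, with no noise. Let $\rho_jp$ rows have type $j$. Let the entries of $\bar\beta$ be independent of each other and of the designs, with law $\nu_j$ in rows of type $j$. Suppose that $p\to\infty$, $n/p\to\delta\in(0,1)$, $K/\log p\to\infty$ and $\log K=o(p)$. Then, with probability tending to one:*

*(a) if $\delta>\delta_*$, the unique global minimizer is $\bar\beta$;*

*(b) if $\delta<\delta_*$, every global minimizer satisfies $\|\hat\beta-\bar\beta\|_F^2\ge cpK$ for a constant $c>0$.*

To evaluate the threshold, let $M_0(t)=\mathbb P(|Z|>t)$ and $M_l(t)=\mathbb E(|Z|-t)_+^l$ for $l=1,2$. Put
$$G=\max_{t\ge0}\frac{M_0(t)}{(M_1(t)M_2(t))^{1/3}},\qquad c_*=\frac{2^{2/3}}3G^2 .$$
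Numerically, $c_*\approx0.668$.

**Theorem 3.** *Let $b=1$ and $q=1/2$. Suppose that, in a fraction $\rho$ of the rows, each entry has magnitude one with probability $\alpha$ and is zero otherwise, and that the other rows are null. Then, uniformly in $\rho\in(0,1]$,*
$$\delta_*=(c_*+o(1))\,\rho\,\alpha^{1/3}\qquad\text{as }\alpha\to0.$$

With $S=\rho p$ and $s=\alpha S$, this corresponds to $n\sim c_*s^{1/3}S^{2/3}$.

### 3.1. A Comparison Lemma

Let $g$ be a $p\times K$ standard Gaussian matrix, independent of everything else. For $0<\kappa<1$ and $\Delta\in\mathbb R^{p\times K}$, define
$$y_k^X(\Delta)=\|X^{(k)}\Delta^{(k)}\|,\qquad y_k^g(\Delta)=\big((1-\kappa)\sqrt n\,\|\Delta^{(k)}\|-\langle g^{(k)},\Delta^{(k)}\rangle\big)_+ .$$
The next lemma applies Gordon's inequality one task at a time. Akhtiamov et al. (2024) give a related comparison for several independent designs.

**Lemma 1.** *Let $\mathcal S\subset\mathbb R^{p\times K}$, and let $\Psi(\Delta,y)$ be continuous and nondecreasing in each $y_k\ge0$. Then*
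$$\mathbb P\big(\Psi(\Delta,y^X(\Delta))\ge0\text{ on }\mathcal S\big)\ge\mathbb P\big(\Psi(\Delta,y^g(\Delta))\ge0\text{ on }\mathcal S\big)-2Ke^{-\kappa^2n/8}.$$

*Proof.* Let $z\sim N(0,1)$ and $h\sim N(0,I_n)$ be independent of each other and of the rest. For finitely many vectors $x$ and real numbers $\omega_x$, Gordon (1988, Lemma 3.1) gives
$$\mathbb P\big(\forall x:\|X^{(k)}x\|+z\|x\|\ge\omega_x\big)\ge\mathbb P\big(\forall x:\|h\|\|x\|-\langle g^{(k)},x\rangle\ge\omega_x\big).$$
Add $\kappa\sqrt n\|x\|/2$ to each $\omega_x$. The events $z>\kappa\sqrt n/2$ and $\|h\|<(1-\kappa/2)\sqrt n$ each have probability at most $e^{-\kappa^2n/8}$. Up to an error $2e^{-\kappa^2n/8}$, a finite system of positive lower bounds is therefore at least as likely to hold for $y_k^X$ as for $y_k^g$.

Let $\mathcal S$ be finite, and condition on all tasks except $k$. By monotonicity, the event in the lemma is either empty or given by such a system. We may thus replace $y_k^X$ by $y_k^g$ for one $k$ at a time. For general $\mathcal S$, let finite sets increase to a countable dense subset. ∎

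### 3.2. Proof of Theorem 1(a)

Constants here depend only on $q,b,A$. Put $\ell=\log(ep/s)$, $\Gamma=\sqrt{n_*/s}\ge1$ and $f(x)=r^{1-q/b}x^{q/b}$. We use the rescaled penalty
$$T_r(\beta)=r^{1-q/b}T(\beta)=\sum_if(\|\beta_i\|_b^b).$$
For $v\in\mathbb R^K$, define
$$\psi_i(v)=\begin{cases}f(\|v\|_b^b)&\text{if row }i\text{ is null},\\ \min\{\|v\|_b^b,\ f(\|v\|_b^b)\}&\text{if row }i\text{ is active}.\end{cases}$$

**Lemma 2.** *With probability at least $1-e^{-s}$, we can write $g=g'+g''$ so that $\|g''^{(k)}\|\le C\sqrt s$ for all $k$, the entries of $g'$ in active rows have magnitude at most $C\Gamma$, and*
$$\langle g_i',v\rangle\le C\Gamma\big(\psi_i(v)+\|v\|^2\big)\qquad\text{for all }i\text{ and }v.$$

*Proof.* Call a row of $g$ *good* if its $j$th largest magnitude is at most $C_1\Gamma(r/j)^{a/2}$ for every $j$. The $j$th condition fails with probability at most
$$\exp\Big(j\log(eK/j)-\tfrac12C_1^2\big[j(K/j)^a+j^{1-a}\ell\big]\Big)\le e^{-j-2\ell}$$
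for large $C_1$, since $\log(ex)\le x^a/a$ for $x\ge1$. So a row is bad with probability at most $(s/p)^2$.

Let $g''$ contain all entries of bad rows, together with the entries of active rows whose magnitude exceeds $2\sqrt{\log(eK/r)}$. This cutoff is at most $C\Gamma$. Let $\pi_i$ be the probability that a given entry of row $i$ is placed in $g''$. Then $\sum_i\sqrt{\pi_i}\le s+Sr/K\le2s$. Independence of the rows and Cauchy–Schwarz give
$$\mathbb E\exp\big(\|g''^{(k)}\|^2/8\big)\le\prod_i\big(1+2^{1/4}\sqrt{\pi_i}\big)\le e^{3s}.$$
Hence $\|g''^{(k)}\|^2\le40s$ for all $k$, except with probability at most $Ke^{-2s}\le e^{-s}$.

Let $v\ne0$ have sorted magnitudes $v_j^*$, so that $v_j^*\le j^{-1/b}\|v\|_b$. Define $x\ge1$ by $\|v\|_b=x^{1/b-1/2}\|v\|$. Split the following sum at $\lceil x\rceil$, using Cauchy–Schwarz on the head:
$$\sum_jj^{-a/2}v_j^*\le Cx^{(1-a)/2}\|v\|+Cx^{1-a/2-1/b}\|v\|_b=2C\,\|v\|_b^{\frac q{2-q}}\,\|v\|^{\frac{2-2q}{2-q}}.$$
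Each row of $g'$ is zero or is dominated entrywise by a good row. Since $a/2=(1-q/b)/(2-q)$, we obtain
$$\langle g_i',v\rangle\le C\Gamma\, f(\|v\|_b^b)^{\frac1{2-q}}\big(\|v\|^2\big)^{\frac{1-q}{2-q}}\le C\Gamma\big(f(\|v\|_b^b)+\|v\|^2\big).$$
On active rows we also have $\langle g'_i,v\rangle\le C\Gamma\|v\|_1\le C\Gamma(\|v\|_b^b+\|v\|^2)$. ∎

**The penalty increment.** Write $\Delta=u+v$, where $u$ lies on the support of $\bar\beta$ and $v$ lies off it. Put
$$\tau_k=\min(\|\Delta^{(k)}\|,\sqrt s),\qquad V=\sqrt s\sum_k\tau_k,\qquad W=\sum_i\psi_i(v_i).$$
For an active row, let $m=\|\bar\beta_i\|_b^b\in[r,A^2r]$, let $d=\|v_i\|_b^b$, and let
$$m'=\sum_k\min\big(|\bar\beta_i^{(k)}+u_i^{(k)}|,|\bar\beta_i^{(k)}|\big)^b.$$
Then $0\le m-m'\le A\sum_k\min(|u_i^{(k)}|,1)$. By concavity, the row's contribution to $T_r$ changes by at least
$$f(m'+d)-f(m)\ge\big[f(m+d)-f(m)\big]-(m-m')\frac{f(m)}m. \tag{3}$$
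The bracket is at least $d\,f'(m+d)\ge c_1\psi_i(v_i)$ for some $c_1\in(0,1]$, and $f(m)\le m$. A null row contributes exactly $\psi_i(v_i)$. Since $\sum_i\min(|u_i^{(k)}|,1)\le\sqrt s\,\tau_k$, we get
$$T_r(\bar\beta+\Delta)-T_r(\bar\beta)\ge c_1W-AV. \tag{4}$$

**The design.** Shrink each column of $\Delta$ to norm $\tau_k$, and call the result $\Delta'=u'+v'$. Then $\psi_i(v_i')\le\psi_i(v_i)$ and $\|v'\|_F^2\le V$. On the event of Lemma 2,
$$\langle g,\Delta'\rangle=\langle g'',\Delta'\rangle+\langle g',u'\rangle+\langle g',v'\rangle\le C\Gamma(V+W).$$
Take $\kappa=1/2$. Since $y_k^g(\Delta)\ge y_k^g(\Delta')$,
$$\sqrt{s/n}\,\sum_ky_k^g(\Delta)\ge V/2-C\sqrt{n_*/n}\,(V+W).$$
Multiply this by $C_0=2(A+2)$ and add (4). When $n/n_*$ is large enough, the resulting right-hand side is at least $V$. By Lemma 1, with probability at least $1-3e^{-s}$, every $\Delta$ satisfies
$$T_r(\bar\beta+\Delta)-T_r(\bar\beta)+C_0\sqrt{s/n}\,\sum_k\|X^{(k)}\Delta^{(k)}\|\ge\sqrt s\sum_k\tau_k. \tag{5}$$

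**Conclusion.** Take $\Delta=\hat\beta-\bar\beta$ and $x_k=\|X^{(k)}\Delta^{(k)}\|/\sqrt n$. If $\sigma=0$, the left-hand side of (5) is nonpositive, so $\Delta=0$. Otherwise $\lambda T=\sigma T_r/\sqrt s$. Comparing the objective at $\hat\beta$ and $\bar\beta$ and using (5) gives
$$\sigma\sum_k\tau_k\le\sum_k\big((1+C_0)\sigma x_k-x_k^2/2\big)\le K(1+C_0)^2\sigma^2/2. \qquad∎$$

### 3.3. Proof of Theorem 1(b)

On the support of $\bar\beta$, every real $x$ satisfies
$$(x-\bar\beta_i^{(k)})^2\ge(\bar\beta_i^{(k)})^2-2A^2\min(|x|^b,1).$$
Sum this over each row and use $\min(d,Ar)\le Af(d)$ to get
$$\|\hat\beta-\bar\beta\|_F^2\ge\|\bar\beta\|_F^2-2A^3T_r(\hat\beta).$$
Also $\|\bar\beta\|_F^2\ge Ks/A$. If $\beta'$ fits the data exactly, then $T_r(\hat\beta)\le T_r(\beta')$ for every $\lambda$. By Markov's inequality, it suffices to construct an exact fit for which $\mathbb ET_r(\beta')/(Ks)$ is as small as we wish.

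We use only null features, whose design columns are independent of $Y^{(k)}$. Note that $\mathbb E\|Y^{(k)}\|^2\le2A^2ns$. If a vector $R\in\mathbb R^n$ is independent of $3n$ Gaussian columns, the inverse Wishart mean shows that its minimum-norm representation $x$ in those columns satisfies
$$\mathbb E\|x\|^2=\frac{\mathbb E\|R\|^2}{2n-1}\le\frac{\mathbb E\|R\|^2}{n}. \tag{6}$$
We choose a large constant $H$ first and a small $c$ afterwards.

**Case $\ell\le HK^a$: all tasks use the same features.** Here $n\le c(1+H)s(K/r)^a$. Since $s(K/r)^a\le A^2S\le A^2(p-S)$, there are at least $3n$ null features. Fit every task on the same $3n$ of them, as in (6). Hölder's inequality gives
$$T(\beta')\le K^{q/b-q/2}(3n)^{1-q/2}\|\beta'\|_F^q.$$
Therefore
$$\frac{\mathbb ET_r(\beta')}{Ks}\le C\Big(\frac n{s(K/r)^a}\Big)^{1-q/2}\le C\big(c(1+H)\big)^{1-q/2}.$$

**Case $\ell>HK^a$: each task is fitted greedily.** This construction gives a form of the quotient property of Saab & Yılmaz (2010). Here $n\le2c\,sr^{-a}\ell\le s\ell$. Since $\ell\le2s$, we also have $sr^{-a}\ge H/2$.

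Reserve $3n$ null features, and form $N=\lceil2n/q\rceil$ disjoint equal blocks from the others. For large $H$, the blocks can have size at least $\sqrt{p/s}$. The maximum of one standard Gaussian per feature in a block then has variance at most one and mean $\mu$ with $\mu^2\ge c_0\ell$.

Start from $R_0=Y^{(k)}$. At step $t$, pick the column $x$ in a fresh block that maximizes $\langle x,R_t\rangle$, and set
$$R_{t+1}=R_t-h\|R_t\|x,\qquad h=\frac\mu{\mu^2+n}.$$
Put $\omega=\mu^2/(\mu^2+n)$. Given $R_t$, we have $\mathbb E\langle x,R_t\rangle=\mu\|R_t\|$ and $\mathbb E\|x\|^2\le\mu^2+n$. Thus $\mathbb E\|R_{t+1}\|^2\le(1-\omega)\mathbb E\|R_t\|^2$.

Since $h^2\le\omega/n$, the $q$th powers of the chosen coefficients have expected sum at most
$$C(s\omega)^{q/2}\sum_{t\ge0}(1-\omega)^{tq/2}\le Cs^{q/2}\omega^{q/2-1}.$$
Fit $R_N$ exactly on the reserved features. By (6), this adds at most $Cs^{q/2}n^{1-q/2}e^{-n\omega}\le Cs^{q/2}\omega^{q/2-1}$.

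Finally, $T(\beta')\le\sum_{i,k}|\beta_i'^{(k)}|^q$ because $q\le b$, and $1/\omega=1+n/\mu^2\le C(H^{-1}+c)\,sr^{-a}$. Hence
$$\frac{\mathbb ET_r(\beta')}{Ks}\le C(H^{-1}+c)^{1-q/2}.$$
Both cases give the required bound. ∎

### 3.4. Proof of Theorem 2

Constants may now depend on the fixed model, and $A$ denotes a bound on $|B|$. Put
$$m_i(\beta)=\|\beta_i\|_1/K,\qquad T_0(\beta)=\frac1p\sum_im_i(\beta)^q,\qquad\bar m_j=\mathbb E[\,|B|\mid J=j].$$
Let $j(i)$ be the type of row $i$. Hoeffding's inequality gives $\max_i|m_i(\bar\beta)-\bar m_{j(i)}|\to0$ in probability, and so $T_0(\bar\beta)\to\mathcal T(0)$. Subadditivity and concavity of $x^q$ give
$$|\mathcal T(D)-\mathcal T(D')|\le\|D-D'\|^q,\qquad|T_0(\beta)-T_0(\beta')|\le\Big(\frac{\|\beta-\beta'\|_F}{\sqrt{pK}}\Big)^q. \tag{7}$$
In this subsection, $\tau_k=\|\Delta^{(k)}\|/\sqrt p$ and $\tau=K^{-1}\sum_k\tau_k$.

**Lemma 3.** *For each $\delta'>\delta_*$ there is $c>0$ such that $\mathbb EZD\ge\sqrt{\delta'}\|D\|$ implies $\mathcal T(D)\ge\mathcal T(0)+c\min(\|D\|,1)$.*

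*Proof.* Let $D\ne0$. Put $\varepsilon=c_1\min(\|D\|,1)$ with $c_1\le1/2$, and let $D'=(1-\varepsilon)D-\varepsilon B$. Then
$$\mathbb EZD'=(1-\varepsilon)\mathbb EZD,\qquad\|D'\|\le(1-\varepsilon)(1+2c_1A)\|D\|.$$
For small $c_1$, the ratio in (2) at $D'$ exceeds $\delta_*$. Thus $\mathcal T(0)<\mathcal T(D')=(1-\varepsilon)^q\mathcal T(D)$, which gives $\mathcal T(D)\ge(1+q\varepsilon)\mathcal T(0)$. ∎

The next lemma turns any bounded perturbation, however it depends on $\bar\beta$ and $g$, into a competitor in the scalar problem.

**Lemma 4.** *Fix $R,\eta>0$. With probability tending to one, for every $\Delta$ with $\max_k\tau_k\le R$ there is a $D$ such that*
$$\mathbb EZD\ge\frac{\langle g,\Delta\rangle}{pK}-\eta,\qquad\mathcal T(D)\le T_0(\bar\beta+\Delta)+\eta,\qquad\|D\|\le\tau+\eta .$$

*Proof.* Partition $\mathbb R$ into finitely many intervals so that the conditional mean $Q(Z)$ of $Z$ on its interval satisfies $\|Z-Q(Z)\|<\eta/(2R)$. With probability tending to one, $\|g-Q(g)\|_F\le\sqrt{pK}\,\eta/(2R)$.

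The *cell* $c(i,k)$ records the value of $\bar\beta_i^{(k)}$ and the interval containing $g_i^{(k)}$. Let $\pi_{ic}=\mathbb P(c(i,k)=c)$. We ignore cells of probability zero, and the others have probability at least a constant $\pi_0>0$. Put $\xi_{ikc}=\mathbf 1\{c(i,k)=c\}-\pi_{ic}$. By Hoeffding's inequality and a union bound over the $2^{p+K}$ pairs of sign vectors, with probability tending to one,
$$\max_c\ \sup_{x\in[-1,1]^p,\ y\in[-1,1]^K}\Big|\sum_{i,k}x_iy_k\xi_{ikc}\Big|\le C\sqrt{pK(p+K)}=o(pK). \tag{8}$$

Fix $\bar\beta$ and $g$ satisfying these bounds. All expectations below are in the scalar model, and all $o(1)$ terms are uniform in $\Delta$. Use $(J,U)$ to select a uniformly random row $I$ of type $J$, so that $I$ is uniform on $\{1,\dots,p\}$. Identify any array $F_{ic}$ with the random variable $F_{I,c(B,Z)}$, where $c(B,Z)$ is the cell of $(B,Z)$. Define
$$D^0_{ic}=\frac1{K\pi_{ic}}\sum_{k:\,c(i,k)=c}\Delta_i^{(k)}.$$
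Then $\|D^0\|^2\le R^2/\pi_0$, and every array $F$ satisfies
$$\mathbb E[FD^0]=\frac1{pK}\sum_{i,k}F_{i,c(i,k)}\Delta_i^{(k)}. \tag{9}$$
Let $D$ be $D^0$ clipped to $[-H,H]$, for a large constant $H\ge A$.

*Correlation.* Taking $F=Q(Z)$ in (9) gives
$$\mathbb EZD=\mathbb E[Q(Z)D]\ge\frac{\langle g,\Delta\rangle}{pK}-\frac\eta2-\frac{\|Q\|_\infty R^2}{\pi_0H}.$$
Choose $H$ to make the last term at most $\eta/2$.

*Penalty.* Clipping does not increase $|B+D^0|$, and
$$\mathbb E\big[\,|B+D^0|\mid I=i\big]\le m_i(\bar\beta+\Delta)+\frac AK\sum_c\Big|\sum_k\xi_{ikc}\Big|.$$
By (8), the last term has average $o(1)$ over $i$. Subadditivity and concavity give $\mathcal T(D)\le T_0(\bar\beta+\Delta)+o(1)$.

*Norm.* Put $N_k^2=p^{-1}\sum_iD_{i,c(i,k)}^2$. Then $N_k^2-\|D\|^2=p^{-1}\sum_{i,c}D_{ic}^2\xi_{ikc}$. Since $|D|\le H$, (8) gives $K^{-1}\sum_k\big|N_k^2-\|D\|^2\big|=o(1)$. By (9) and Cauchy–Schwarz,
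$$\|D\|^2\le\mathbb E[DD^0]\le\frac1K\sum_kN_k\tau_k\le\|D\|\tau+o(1).$$
Hence $\|D\|\le\tau+o(1)$. ∎

**Proof of part (a).** Fix $\delta_*<\delta_1<\delta_2<\delta_3<\delta$. Call $\Delta$ *$d$-aligned* if $\langle g^{(k)},\Delta^{(k)}\rangle\ge\sqrt{dp}\,\|\Delta^{(k)}\|$ for every $k$. We show that, with probability tending to one,
$$T_0(\bar\beta+\Delta)>T_0(\bar\beta)\quad\text{for all nonzero }\delta_3\text{-aligned }\Delta. \tag{10}$$

To see that this suffices, condition on $\bar\beta$ and fix $\kappa$ with $(1-\kappa)^2\delta>\delta_3$. For $\varepsilon>0$, the set
$$\{\Delta:\ T_0(\bar\beta+\Delta)\le T_0(\bar\beta),\ \|\Delta\|_F\ge\varepsilon\}$$
is compact, and (10) makes $\sum_ky_k^g$ positive on it. Apply Lemma 1 on this set with $\Psi=\sum_ky_k-\varepsilon'$. Let $\varepsilon'\downarrow0$ and then $\varepsilon\downarrow0$. With probability tending to one, every exact fit other than $\bar\beta$ has a strictly larger penalty.

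*Step 1: bounded columns.* With probability tending to one, $\|g^{(k)}\|\le2\sqrt p$ for all $k$. Whenever $\bar\beta^{(k)}+\Delta^{(k)}$ has norm above $R_0\sqrt p$, shrink it to that norm. This does not increase the penalty. The new column of $\Delta$ has norm at least $(R_0-A)\sqrt p$ and lies within $A\sqrt p$ of a positive multiple of the old one. For large $R_0$, the new matrix is therefore nonzero and $\delta_2$-aligned. It remains to treat such matrices with $\max_k\tau_k\le R=R_0+A$.

*Step 2: small $\tau$.* Put $w_j=q\bar m_j^{q-1}$ if $\bar m_j>0$, and $w_j=M$ otherwise. For $h\ge0$, define
$$D_h=\begin{cases}Z-hw_J\operatorname{sign}B,&B\ne0,\\ \operatorname{soft}(Z,hw_J),&B=0,\end{cases}\qquad F(h)=\mathbb E[D_h^2;\ \bar m_J>0].$$
The function $F$ is continuously differentiable, tends to infinity, and has $F'(0)\le0$. So $F'(h_0)=0$ at a minimizer $h_0$. For $D=D_{h_0}\mathbf 1\{\bar m_J>0\}$, this equation reads
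$$\mathbb E\big[w_J\big(D\operatorname{sign}B+|D|\mathbf 1\{B=0\}\big)\big]=0.$$
It follows that $\mathbb EZD=\|D\|^2=F(h_0)$ and $\mathcal T(\varepsilon D)\le\mathcal T(0)+o(\varepsilon)$. Lemma 3 then forces $F(h_0)\le\delta_*$. We can therefore fix $h>0$ and then $M$ so that $\mathbb ED_h^2<\delta_1$.

By Bernstein's inequality and $\log K=o(p)$, with probability tending to one, every $g^{(k)}$ lies within $\sqrt{\delta_1p}$ of $h$ times a subgradient of $x\mapsto\sum_iw_{j(i)}|x_i|$ at $\bar\beta^{(k)}$. Put $d_i=m_i(\bar\beta+\Delta)-m_i(\bar\beta)$. The subgradient inequality and the triangle inequality give
$$\frac1p\sum_iw_{j(i)}d_i\ge\frac{\sqrt{\delta_2}-\sqrt{\delta_1}}h\,\tau,\qquad\frac1p\sum_id_i^2\le\tau^2 .$$
On active rows, use $(1+x)^q\ge1+qx-x^2$ for $x\ge-1$, together with the uniform convergence of $m_i(\bar\beta)$. On null rows, use $d^q\ge Md-Cd^2$ for $d\ge0$. We obtain
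$$T_0(\bar\beta+\Delta)-T_0(\bar\beta)\ge(c-o(1))\tau-C\tau^2.$$
This is positive for $0<\tau\le\tau_0$, where $\tau_0>0$ is a constant.

*Step 3: $\tau\ge\tau_0$.* Take $D$ from Lemma 4. For small $\eta$,
$$\|D\|\ge\mathbb EZD\ge\sqrt{\delta_2}\,\tau-\eta\ge\sqrt{\delta_1}(\tau+\eta)\ge\sqrt{\delta_1}\|D\|.$$
Lemma 3 gives
$$T_0(\bar\beta+\Delta)\ge\mathcal T(0)+c\min(\sqrt{\delta_1}\tau_0,1)-\eta.$$
This exceeds $T_0(\bar\beta)$ for small $\eta$ and large $p$, which proves (10). ∎

**Proof of part (b).** Choose a feasible $D$ in (2) whose ratio exceeds some $\delta_1>\delta$. Replacing it by $(1-\varepsilon)D-\varepsilon B$, we may assume that $\mathcal T(D)<\mathcal T(0)$. By (7), we may also assume that $D$ is bounded and depends on $U$ only through a finite partition of $[0,1]$.

The pair $(J,U)$ then determines one of finitely many classes $l$. Let $\pi_l$ be the probability of class $l$, and put $\mu_l=\mathbb E[\,|B+D|\mid l]$. Fix $\eta>0$ with $\sum_l\pi_l(\mu_l+\eta)^q<\mathcal T(0)$. Split the rows into corresponding sets $I_l$ with $|I_l|/p\to\pi_l$. Define the compact convex sets
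$$\mathcal C_k=\Big\{x\in\mathbb R^p:\ \sum_{i\in I_l}|\bar\beta_i^{(k)}+x_i|\le|I_l|(\mu_l+\eta)\text{ for all }l\Big\}.$$

We claim that $\ker X^{(k)}$ meets $\mathcal C_k$ with probability tending to one. If $0\in\mathcal C_k$, this is immediate. Otherwise $\mathcal C_k$ generates a closed convex cone $\mathcal K_k$. Its statistical dimension is
$$d(\mathcal K_k)=\mathbb E_g\Big(\sup_{x\in\mathcal K_k,\ \|x\|\le1}\langle g^{(k)},x\rangle\Big)^2.$$
Put $x_i=D(l,\bar\beta_i^{(k)},g_i^{(k)})$ for $i\in I_l$. By the law of large numbers, with probability tending to one, $x\in\mathcal C_k$ and $\langle g^{(k)},x\rangle\ge\sqrt{\delta_1p}\,\|x\|>0$. Thus $d(\mathcal K_k)\ge(\delta_1-o(1))p$, except on an event of vanishing probability for $\bar\beta^{(k)}$.

Amelunxen et al. (2014, Theorem I) show that a uniformly random subspace of codimension $n$ meets a closed convex cone $\mathcal K\subset\mathbb R^p$ nontrivially with probability at least $1-\varepsilon$ whenever $n\le d(\mathcal K)-\sqrt{8p\log(4/\varepsilon)}$. This proves the claim.

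Choose $\Delta^{(k)}\in\mathcal C_k\cap\ker X^{(k)}$ when possible, and $\Delta^{(k)}=0$ otherwise. By Markov's inequality, only a vanishing fraction of the tasks fall in the second case. The matrix $\bar\beta+\Delta$ fits the data exactly, and concavity within each $I_l$ gives
$$T_0(\hat\beta)\le T_0(\bar\beta+\Delta)\le\sum_l\pi_l(\mu_l+\eta)^q+o(1).$$
So $T_0(\bar\beta)-T_0(\hat\beta)$ is bounded away from zero, and (7) completes the proof. ∎

### 3.5. Proof of Theorem 3

**Lower bound.** Let $t$ attain $G$, and set
$$B+D=h\operatorname{soft}(Z,t)\,\mathbf 1\{U\le\varphi\}.$$
Choose $h$ and $\varphi$ so that $\varphi\sqrt{hM_1}=\rho\sqrt\alpha$ and $\varphi h^2M_2=2\rho\alpha$. This gives $\varphi=O(\rho\alpha^{1/3})$, which is at most one for small $\alpha$. Then $\mathcal T(D)=\mathcal T(0)$, $\mathbb ED^2=3\rho\alpha$ and $\mathbb EZD=\varphi hM_0$. Since $(\varphi h)^3M_1M_2=2\rho^3\alpha^2$, the ratio in (2) equals $c_*\rho\alpha^{1/3}$.

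**An inequality.** Every square-integrable random variable $v$ satisfies
$$\mathbb EZv\le G\big(\mathbb E|v|\cdot\mathbb Ev^2\big)^{1/3}. \tag{11}$$
Indeed, $\mathbb EZv\le t\,\mathbb E|v|+\sqrt{M_2(t)}\,\|v\|$ for all $t\ge0$. If $0<\mathbb E|v|\le M_1(0)\|v\|$, continuity lets us choose $t$ and rescale $v$ so that $\mathbb E|v|=M_1(t)$ and $\mathbb Ev^2=M_2(t)$. The bound then equals $tM_1+M_2=M_0$, which gives (11). In the remaining case, take $t=0$.

**Upper bound.** Let $D$ be feasible in (2). Write $u=D\mathbf 1\{B\ne0\}$ and $v=D\mathbf 1\{B=0\}$, and put
$$d=\mathbb E[\,|v|\mid J,U],\qquad y=\frac{\mathbb E\min(|u|,1)}{\sqrt{\rho\alpha}}\le\min\big(\|u\|,\sqrt{\rho\alpha}\big).$$
Feasibility and the concavity bound (3), applied to the square root, give
$$\mathbb E\big[\sqrt{\alpha+d}-\sqrt\alpha;\ \text{active}\big]+\mathbb E\big[\sqrt d;\ \text{null}\big]\le\sqrt\rho\,y .$$
Fix $H>1$. Call a row *light* if it is active and $d\le H\alpha$, and *heavy* otherwise. Then
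$$\mathbb E[d;\text{light}]\le2\sqrt{(1+H)\rho\alpha}\;y,\qquad\mathbb E[\sqrt d;\text{heavy}]\le\frac{\sqrt\rho\,y}{1-H^{-1/2}}.$$
Take $t=\sqrt{2\log(1/\alpha)}$, so that $M_2(t)\le\alpha$. We get
$$\mathbb EZu+\mathbb E[Zv;\text{light}]\le2\sqrt{\rho\alpha}\,\|D\|+t\,\mathbb E[d;\text{light}]=o\big(\sqrt\rho\,\alpha^{1/6}\big)\|D\|.$$
On heavy rows, apply (11) conditionally on $(J,U)$, followed by Hölder's inequality:
$$\mathbb E[Zv;\text{heavy}]\le G\,(1-H^{-1/2})^{-2/3}\rho^{1/3}y^{2/3}\|v\|^{2/3}.$$
Since $y^2+\|v\|^2\le\|D\|^2$, we have $y^2\|v\|^4\le\frac4{27}\|D\|^6$. Therefore
$$y^{2/3}\|v\|^{2/3}=y^{1/3}\big(y^2\|v\|^4\big)^{1/6}\le(\rho\alpha)^{1/6}(4/27)^{1/6}\|D\|.$$
Add the two contributions and square. Letting $\alpha\to0$ and then $H\to\infty$ gives $\delta_*\le(c_*+o(1))\rho\alpha^{1/3}$. ∎

## 4. Comparison of the Methods

Table 1 compares the methods on noiseless data, under the assumptions of Theorem 1. The Lasso row is classical (see Amelunxen et al., 2014).

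For the $\ell_{1,2}$ multi-task Lasso, the penalty is differentiable in the first task's coefficients on the active rows, and its gradient is a fixed nonzero vector. Exact recovery requires this vector to lie in the row space of an $n\times S$ Gaussian matrix. That has probability zero when $n<S$.

| Method | General overlap | Full sharing ($r=K$) | No sharing ($r=1$) |
|---|---|---|---|
| Separate Lassos | $s\ell$ | $s\ell$ | $s\ell$ |
| Multi-task Lasso | at least $S$ | at least $s$ | at least $sK$ |
| Multi-level Lasso, global minimizer | $s^{1/3}S^{2/3}+s\ell/r^{2/3}$ | $s+s\ell/K^{2/3}$ | $sK^{2/3}+s\ell$ |

*Table 1.* Samples per task needed for exact recovery, up to constants, with $\ell=\log(ep/s)$.

Suppose that $K\ge\ell^{3/2}$. The Multi-level Lasso then improves on both competitors by an unbounded factor when $1\ll S/s\ll\ell^{3/2}$. This confirms the motivation for the product decomposition and identifies its range. When $S/s\gg\ell^{3/2}$, separate Lassos are better by a factor of order $(S/s)^{2/3}/\ell$.

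In the latter range, the algorithm and the estimator can disagree completely. Take disjoint supports with entries $\pm1$, no noise, and
$$Cs\ell\le n\le c\,sK^{2/3}.$$
With probability at least $1-\eta-e^{-s}$, Proposition 1 and Theorem 1(b) both apply. The alternating algorithm returns $\bar\beta$, which is a strict local minimizer, while every global minimizer has relative squared error at least $1-\eta$.

Our results concern isotropic Gaussian designs, and the exact threshold is proved only for noiseless data with $b=1$. Correlated designs, exact noisy risks and exact constants for $b<1$ are not covered.
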